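# A THREE-FIFTHS LAW FOR VELOCITY TRACKING CONSTRAINED TO THE THREE-DIMENSIONAL NAVIER–STOKES EQUATIONS IN PIPES, CHANNELS AND THE BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking with unconstrained distributed controls, no-slip walls, viscosity $\nu$ and penalty parameter $\alpha$, in the range $\nu^2\ll\alpha\lesssim1$. The target, which is also the initial datum, is a smooth steady Euler flow that slips along the wall. Under the Stokes equations the minimal cost is of order $\alpha^{1/4}\nu^{1/2}$. Under the three-dimensional Navier–Stokes equations we prove a lower bound of the smaller order $\alpha^{1/5}\nu^{3/5}$, valid for all Leray–Hopf solutions in any smooth domain. We show that this order is attained for parallel targets in periodic pipes and channels, and for swirling targets in the ball. In these geometries every optimal flow has wall-normal motion at all distances from the wall between orders $\nu^{3/5}$ and $\nu^{1/5}$. For a constant target in the channel, the optimal solution is unique and laminar when $\alpha/\nu^2$ is small, and there are infinitely many optimal solutions when it is large.

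**Keywords:** Velocity Tracking Problem, Navier–Stokes Equations, Distributed Controls, Boundary Layers, Scaling Laws, Nonuniqueness.

**Mathematics Subject Classification:** 49J20, 35Q30, 76D55, 76D10.

## 1. Introduction.

This paper concerns velocity tracking at small viscosity. For a given target $y_d$, the functional

$$J(y,g)=\frac12\int_0^T\|y-y_d\|^2_{\mathbf L^2(\Omega)}dt+\frac\alpha2\int_0^T\|g\|^2_{\mathbf L^2(\Omega)}dt\tag{1.1}$$

is minimized over all velocities $y$ and controls $g$ that satisfy

$$\begin{cases}y_t+y\cdot\nabla y-\nu\Delta y+\nabla p=g,\quad\operatorname{div}y=0&\text{in }(0,T)\times\Omega,\\ y=0&\text{on }(0,T)\times\Gamma,\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

The domain $\Omega$ is three-dimensional and smooth, and it may be periodic in one or two directions. We take $y_0=y_d=Ua$, where $U>0$ and $a$ is a fixed smooth steady Euler flow, tangent to the boundary $\Gamma$ and not identically zero there. Only the no-slip condition prevents perfect tracking.

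Chrysafinos and Karatzas [9] analysed the discretization of (1.1) under the Stokes equations, that is, (1.2) without $y\cdot\nabla y$. They stressed small values of $\alpha$ and initial data that need not satisfy the no-slip condition, and they tested their scheme on a constant target. We ask when the Stokes problem describes the Navier–Stokes problem for such data, and what happens when it does not.

The answer depends on the Reynolds number $R=U^2\sqrt\alpha/\nu$. We assume throughout that

$$U\sqrt\alpha\le1,\qquad\sqrt\alpha\le T.\tag{1.3}$$

Let $J_S$ be the minimal cost under the Stokes equations, and $J_{NS}$ the minimal cost over all Leray–Hopf solutions of (1.2). For $R\ge1$ one has $J_S\asymp TU^2\alpha^{1/4}\nu^{1/2}$. Our main result (Theorem 5.1) concerns parallel targets in a periodic pipe of any smooth cross-section or in a channel, and swirling targets in the ball. For $R\ge R_0$ it states that

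$$c\,TU^{9/5}\alpha^{1/5}\nu^{3/5}\le J_{NS}\le C\,TU^{9/5}\alpha^{1/5}\nu^{3/5},\tag{1.4}$$

where $c,C,R_0$ depend only on $\Omega$ and $a$. The lower bound holds for all $\Omega$ and $a$.

Thus $J_{NS}/J_S\asymp R^{-1/10}$: convection lowers the minimal cost by a power of the Reynolds number. For fixed $\alpha,U,T$, the $L^2\times L^2$ distance from $(y_d,0)$ to the set of solution pairs $(y,g)$ of (1.2) is of exact order $\nu^{3/10}$, whereas a Prandtl layer has $L^2$ norm of order $\nu^{1/4}$.

The law has consequences for the optimal flows themselves. They have wall-normal motion over a wide range of distances from the wall (Theorem 5.2). For a constant target in the channel, the Stokes optimum is the unique Navier–Stokes optimum if $R\le1/4$. For large $R$ it is a stationary point that is not a global minimum, and there is a continuum of optimal solutions (Theorem 5.3).

The exponent can be guessed as follows. A wall layer of thickness $\delta$ costs $U^2\delta$ per unit area and time, and it produces a wall stress $\tau_w=\nu U/\delta$. If the control replaces the lost momentum inside this layer, it pays $\alpha\tau_w^2/\delta$, and minimizing over $\delta$ gives the Stokes law. If it acts in a thicker layer, of width $D$, it pays only $\alpha\tau_w^2/D$. Fluctuations must then carry the momentum to the wall, at a tracking cost of at least $\tau_wD$. The three costs balance for

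$$\delta=U\sqrt\alpha\,R^{-3/5},\qquad D=U\sqrt\alpha\,R^{-1/5}.\tag{1.5}$$

The main work is to find a solution of (1.2) that realizes this balance. We use a hierarchy of thin streamwise vortices, which transport the velocity deficit like a passive scalar. Close to the wall the terms of the streamwise momentum equation are too large to be absorbed by the control. We therefore solve the scalar equation exactly and estimate its solution by an explicit oscillating supersolution.

We do not treat control constraints. The upper bound for general $\Omega$ and $a$, and the two-dimensional problem, remain open.

### 1.1. Related results.

Optimality conditions and approximations for two-dimensional velocity tracking are developed in [1, 14, 6], and stability without a penalty term is studied in [12]. In three dimensions, Casas and Chrysafinos [7] modify the tracking term in order to work with strong solutions. Best approximation estimates for the Stokes equations appear in [9, 18]. These works keep $\nu$ fixed.

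Christof and Hafemeyer [8] show that tracking problems with a non-affine control-to-state map have several solutions for some data. Their argument does not identify these data. Our uniqueness proof for $R\le1/4$ uses the known principle that a stationary point with a small adjoint state is globally optimal; see [2], and [3] for the Euler equations.

The lower bound uses the background method of Hopf [15] and of Doering and Constantin [10], with Kato's boundary corrector [16].

The closest antecedents of the upper bound come from optimal heat transport. Hierarchies of rolls go back to Busse [5], and branching flows were constructed by Doering and Tobasco [11], Tobasco [22] and Kumar [17]. Those papers optimize a heat flux or a thermal dissipation by variational principles, at given energy or enstrophy of the flow. Here we must bound the $L^2$ norm of the scalar and pay for the whole force that sustains the flow.

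We also borrow three other ideas: the reduction to a passive scalar, used for example in [4], Taylor dispersion [20], and the perturbed test functions of Evans [13]. We know of no earlier determination of the order of $J_{NS}$ as $\nu\to0$.

## 2. Background.

### 2.1. Notation.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The domain $\Omega$ is a bounded connected open subset of $\mathbb R^3$, $\mathbb T\times\mathbb R^2$ or $\mathbb T^2\times\mathbb R$ with $C^\infty$ boundary $\Gamma$, and $d$ is the distance to $\Gamma$. In the periodic cases the pressure is periodic too. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the spatial $L^2$ norm and inner product, and

$$\mathbf W=\{v\in\mathbf L^2(\Omega):\operatorname{div}v=0,\ v\cdot\mathbf n=0\},\qquad\mathbf V=\mathbf W\cap\mathbf H^1_0(\Omega).$$

The field $a\in\mathbf W\cap C^\infty(\bar\Omega)$ satisfies $a\cdot\nabla a=-\nabla P$ and $a|_\Gamma\not\equiv0$. Positive constants $c,C$ depend only on $\Omega$ and $a$ unless stated otherwise, and $X\asymp Y$ means $cY\le X\le CY$. We fix a smooth function $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$.

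### 2.2. The continuous control problem.

**Definition 2.1.** *A pair $(y,g)$ is admissible if $g\in L^2[0,T;\mathbf L^2(\Omega)]$, $y\in L^2[0,T;\mathbf V]$ is weakly continuous in $\mathbf W$, and for all $t\in[0,T]$ and $v\in\mathbf V$,*

$$(y(t),v)+\int_0^t\big(\nu(\nabla y,\nabla v)-(y\cdot\nabla v,y)\big)=(y_0,v)+\int_0^t(g,v),\tag{2.1}$$

$$\frac12\|y(t)\|^2+\nu\int_0^t\|\nabla y\|^2\le\frac12\|y_0\|^2+\int_0^t(g,y).\tag{2.2}$$

The infimum $J_{NS}$ of $J$ over admissible pairs is attained. Indeed, by the compactness argument used to construct Leray–Hopf solutions [21, Chapter III], a minimizing sequence has a subsequence whose controls converge weakly and whose states converge strongly in $L^2[0,T;\mathbf L^2(\Omega)]$. Both (2.1) and (2.2) pass to the limit.

**Definition 2.2.** *The configuration $(\Omega,a)$ is symmetric if one of the following holds with a smooth function $\sigma$.*

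*(P) $\Omega=\mathbb T\times\Sigma$ and $a=\sigma(x_2,x_3)e_1$. Here $\Sigma$ is a smooth bounded planar domain (a pipe) or $\Sigma=\mathbb T\times(0,\pi)$ (the channel).*

*(B) $\Omega$ is the unit ball and $a=\sigma(r^2)\,e_3\times x$, where $r^2=x_1^2+x_2^2$. Here $\Sigma$ denotes the full unit disc of the $(r,x_3)$-plane.*

All these fields are steady Euler flows. Uniform flow and rigid rotation are included.

### 2.3. Normalization.

Replace $t,T,y,g,U,\nu$ by $t/\sqrt\alpha$, $T/\sqrt\alpha$, $\sqrt\alpha\,y$, $\alpha g$, $\sqrt\alpha\,U$, $\sqrt\alpha\,\nu$. This gives the same problem with $\alpha=1$, multiplies the cost by $\sqrt\alpha$, and leaves $R,\delta,D$ unchanged. In all proofs we therefore take

$$\alpha=1,\qquad U\le1\le T.$$

With $\varepsilon=R^{-1/5}$ we then have

$$D=U\varepsilon,\qquad\delta=D\varepsilon^2,\qquad\nu=D^2\varepsilon^3,\tag{2.3}$$

and (1.4) becomes $J_{NS}\asymp TD^3$.

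## 3. Lower bounds.

For an admissible pair put $z=y-y_d$ and $\mathcal J=J(y,g)/T$. Using the time average $\langle\phi\rangle=T^{-1}\int_0^T(1-t/T)\phi\,dt$, define

$$\mathcal E=\nu\langle\|\nabla y\|^2\rangle,\qquad\mathcal S(\ell)=\frac U\ell\Big\langle\int_{\{\ell<d<2\ell\}}|z\cdot\nabla d|\,|z|\,dx\Big\rangle.$$

The first quantity is the mean dissipation. The second measures the convective momentum flux at distance $\ell$ from the wall. Both scale like $U^3$ under the normalization.

**Lemma 3.1.** *There is $\ell_0\in(0,1]$ with the following property. For $0<\ell\le\ell_0$ there is a smooth divergence-free field $K$, supported in $\{d\le2\ell\}$ and equal to $a$ on $\Gamma$, such that $|K|+|a\cdot\nabla K|\le C$ and*

$$|w\cdot\nabla K|\le C|w|+C\ell^{-1}|w\cdot\nabla d|\,1_{\{\ell<d<2\ell\}}\qquad\text{for all }w\in\mathbb R^3.$$

*Proof.* Let $\psi(d)=d\,\zeta(d/\ell)$ and $b=a\times\nabla d$, and put

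$$K=\operatorname{curl}(\psi(d)b)=\psi'(d)\nabla d\times b+\psi(d)\operatorname{curl}b.$$

On $\Gamma$ we have $K=a$, because $a\cdot\nabla d=0$ there. The functions $\psi$ and $\psi'$ are bounded, while $\psi''$ is supported in $[\ell,2\ell]$ and bounded by $C/\ell$. Together with $|a\cdot\nabla d|\le Cd$, this gives the estimates. ∎

**Lemma 3.2.** *In the normalization of Section 2.3, every admissible pair satisfies*

$$\mathcal E\le C\Big(\frac{\nu U^2}\ell+U\sqrt{\ell\mathcal J}+\mathcal J+\mathcal S(\ell)\Big)\qquad\text{for }0<\ell\le\ell_0.\tag{3.1}$$

*There is also $c_0>0$ such that*

$$\mathcal E\ge c\,\nu U^4/\mathcal J\qquad\text{whenever }\mathcal J\le c_0U^2.\tag{3.2}$$

*Solutions of the Stokes equations satisfy the same inequalities without the term $\mathcal S(\ell)$.*

*Proof.* The field $B=U(a-K)$ belongs to $\mathbf V$. Subtract (2.1) with $v=B$ from (2.2). Since $y-B=z+UK$ and $z(0)=0$, we obtain

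$$\nu\int_0^t\|\nabla y\|^2\le U\|K\|\,\|z(t)\|+\int_0^t\big(\nu(\nabla y,\nabla B)+(g,z+UK)-(y\cdot\nabla B,y)\big).\tag{3.3}$$

Here $\|K\|\le C\sqrt\ell$ and $\nu(\nabla y,\nabla B)\le\frac\nu2\|\nabla y\|^2+C\nu U^2/\ell$.

Insert $y=Ua+z$ in the last term. The fields $B$ and $z$ are orthogonal to gradients, so

$$\begin{aligned}(a\cdot\nabla B,a)&=-(a\cdot\nabla a,B)=0,\\ (a\cdot\nabla B,z)&=-U(a\cdot\nabla K,z),\\ (z\cdot\nabla B,a)&=-(z\cdot\nabla a,B)=U(z\cdot\nabla a,K).\end{aligned}$$

Lemma 3.1 now gives

$$|(y\cdot\nabla B,y)|\le CU^2\sqrt\ell\,\|z\|+CU\|z\|^2+\frac{CU}\ell\int_{\{\ell<d<2\ell\}}|z\cdot\nabla d|\,|z|.$$

Integrate (3.3) over $t\in(0,T)$ and divide by $T^2$. The Cauchy–Schwarz inequality and $U\le1\le T$ yield (3.1).

Since $z=-Ua$ on $\Gamma$, the trace inequality gives

$$cU^2\le\|z\|_{\mathbf L^2(\Gamma)}^2\le C\|z\|\,\|z\|_{\mathbf H^1(\Omega)}\le C\|z\|(\|z\|+U+\|\nabla y\|).$$

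Averaging in time, we find $U^2\le C(\mathcal J+U\sqrt{\mathcal J}+\sqrt{\mathcal J\mathcal E/\nu})$, which implies (3.2). ∎

**Theorem 3.3.** *Let $\Omega$ and $a$ be as in Section 2.1, and let $y_0=y_d=Ua$. If (1.3) holds and $R\ge1$, then*

$$J_{NS}\ge c\,TU^{9/5}\alpha^{1/5}\nu^{3/5},\qquad J_S\asymp TU^2\alpha^{1/4}\nu^{1/2}.$$

*Proof.* Since $D^3\le U^2$ and $\nu\le1$, both lower bounds are immediate when $\mathcal J>c_0U^2$. We may therefore use (3.2).

Write $\mathcal J=\beta D^3$. By (2.3), Lemma 3.2 and the bound $\mathcal S(\ell)\le2U\mathcal J/\ell$ become

$$\frac c\beta\le\frac{\mathcal E}{UD^2}\le C\Big(\frac\delta\ell+\sqrt{\frac{\beta\ell}D}+\beta\varepsilon+\frac{\mathcal S(\ell)}{UD^2}\Big),\qquad\frac{\mathcal S(\ell)}{UD^2}\le\frac{2\beta D}\ell.\tag{3.4}$$

The choice $\ell=\ell_0D$ gives $1/\beta\le C(1+\beta)$, hence $\beta\ge c$.

For the Stokes equations write $\mathcal J=\beta U^2\sqrt\nu$ and take $\ell=\ell_0\sqrt\nu$. Lemma 3.2 again gives $1/\beta\le C(1+\beta)$.

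To bound $J_S$ from above, keep this $\ell$ and use the feedback $g=y_d-y$. Testing with $e=y-B$ gives

$$\frac d{dt}\|e\|^2+\|e\|^2\le U^2\|K\|^2+\nu\|\nabla B\|^2\le CU^2\sqrt\nu.$$

As $e(0)=UK$, it follows that $\|g(t)\|^2=\|z(t)\|^2\le CU^2\sqrt\nu$ for all $t$. ∎

## 4. A hierarchy of streamwise vortices.

In this section the configuration is symmetric, (2.3) holds, and $\varepsilon$ is small in terms of $\Sigma$. Note that $D\le\varepsilon$. We construct a stream function $\Psi$ on $\Sigma$ for which the solution of

$$\theta_t+\nabla^\perp\Psi\cdot\nabla\theta-\nu\Delta\theta+\theta=0\ \text{ in }\Sigma,\qquad\theta=1\ \text{ on }\partial\Sigma,\qquad\theta(0)=0\tag{4.1}$$

satisfies $\|\theta(t)\|^2\le C\delta$. The operators in (4.1) are planar, and $\nabla^\perp$ is the gradient rotated by $\pi/2$. The function $\theta$ will be the relative velocity deficit.

### 4.1. The steady stream function.

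Each component of $\partial\Sigma$ has a collar with conformal coordinates $(s,\eta)\in\mathbb T\times[0,\eta_*]$, in which the boundary is $\{\eta=0\}$. We take the collars disjoint.

For the channel these coordinates are Cartesian. For a planar domain we use $\Phi(e^{i(s+i\eta)})$, where $\Phi$ maps the unit disc conformally onto the side of the boundary curve, in the Riemann sphere, that contains $\Sigma$. By the Kellogg–Warschawski theorem [19, Chapter 3], $\Phi$ is smooth up to the unit circle and $\Phi'\ne0$ there. In case (B) we take $(r,x_3)=e^{-\eta}(\sin s,-\cos s)$.

In each collar there is a smooth function $m>0$ such that

$$m\Delta=\partial_s^2+\partial_\eta^2,\qquad m\,\nabla^\perp\Psi\cdot\nabla\theta=\{\Psi,\theta\}:=\Psi_s\theta_\eta-\Psi_\eta\theta_s.$$

An overbar denotes the mean in $s$, and $\partial_s^{-1}$ is the mean-free antiderivative of a mean-free function.

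Let $N$ be the integer with $\varepsilon^2/8<8^{-N}\le\varepsilon^2$, and let $\Lambda\ge1$ be a constant to be fixed later. For $0\le j\le N$ put

$$\xi_j=8^{-j},\qquad\rho_j=8^{\min(j,N-j)/12}.$$

The height, wavenumber and amplitude of the $j$th generation of vortices are

$$\eta_j=D\xi_j,\qquad k_j=2^j\lceil\Lambda\nu^{-1/2}\rceil,\qquad A_j=D\sqrt\nu\,\xi_j^{3/4}\rho_j^{1/2}.$$

The weights $\rho_j$ serve to avoid a logarithmic loss. They satisfy

$$1\le\rho_j\le\xi_j^{-1/12},\qquad\sum_j\rho_j^{-2}\le C.\tag{4.2}$$

Fix $\varphi\in C_c^\infty(1/4,4)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,3]$. In every collar define

$$\Psi_\infty(s,\eta)=\sum_{j=0}^NA_j\,\varphi(\eta/\eta_j)\sin(k_js),$$

and extend it by zero. On $I_j=[\eta_j/4,4\eta_j]$ only the generations $j-1$, $j$, $j+1$ occur, and their parameters are comparable.

We write $f=\mathcal O_j(M)$ if

$$|\partial_s^p\partial_\eta^qf|\le C_{pq}\,Mk_j^p\eta_j^{-q}\quad\text{on }\mathbb T\times I_j\quad\text{for all }p,q\ge0.$$

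The constants $C_{pq}$ do not depend on $j,D,\varepsilon$, nor on $\Lambda$ until it is fixed. Thus $\Psi_\infty=\mathcal O_j(A_j)$. The bracket of an $\mathcal O_j(M)$ and an $\mathcal O_j(M')$ is $\mathcal O_j(MM'k_j/\eta_j)$.

The effective wall-normal diffusivity is

$$\kappa(\eta)=\nu+\frac1\nu\overline{\Psi_\infty^2}=\nu+\frac12\sum_j\kappa_j\varphi(\eta/\eta_j)^2,\qquad\kappa_j=\frac{A_j^2}\nu=D^2\xi_j^{3/2}\rho_j.$$

The $\kappa_j$ decrease in $j$, and $\kappa_N\asymp\nu$. The intervals $[\eta_j/3,3\eta_j]$ cover $[\eta_N/3,3D]$. Consequently

$$\nu\le C\kappa_j,\qquad\kappa=\mathcal O_j(\kappa_j),\qquad\kappa\ge c\kappa_j\ \text{ on }I_j\cap[0,3D].\tag{4.3}$$

Since $2^j=\xi_j^{-1/3}$, the Péclet numbers of the vortices satisfy

$$P_j:=\frac{A_j}{\nu k_j\eta_j}\le\Lambda^{-1}\xi_j^{1/12}\rho_j^{1/2}\le\Lambda^{-1}\xi_j^{1/24}.\tag{4.4}$$

Finally, the expected flux of $\theta$ and its expected size at height $\eta_j$ are

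$$\tau=D\varepsilon,\qquad H_j=\frac{\tau\eta_j}{\kappa_j}=\frac{\varepsilon}{\xi_j^{1/2}\rho_j}.$$

We have $H_0=\varepsilon$ and $H_{j+1}\ge2H_j$. By (4.2),

$$\sum_jH_j^2\eta_j\le CD\varepsilon^2.\tag{4.5}$$

### 4.2. A supersolution.

**Lemma 4.1.** *If $\Lambda$ is a sufficiently large absolute constant, there is $\Theta\in C^\infty(\bar\Sigma)$ such that*

$$\nabla^\perp\Psi_\infty\cdot\nabla\Theta-\nu\Delta\Theta+\Theta\ge0\ \text{ and }\ \Theta\ge\varepsilon\ \text{ in }\Sigma,\qquad\Theta\ge1\ \text{ on }\partial\Sigma,$$

*and $\Theta\le CH_j$ for $\eta\in I_j$.*

*Proof.* *Step 1: The mean profile.* Define

$$F(\eta)=\tau\Big(1+\Big(\frac{\eta+\eta_N}D\Big)^{1/24}\Big)\zeta(\eta/D),\qquad\theta_0(\eta)=\int_\eta^\infty\frac F\kappa.$$

Then $-(\kappa\theta_0')'=F'$, and $\theta_0=0$ for $\eta\ge2D$. The flux $F$ increases on $[0,D]$, and

$$F'\ge c\,\xi_j^{1/24}\frac\tau{\eta_j}\ \text{ on }I_j\cap[0,D],\qquad|F'|\le C\varepsilon\ \text{ for }\eta\ge D.\tag{4.6}$$

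By (4.3), $\theta_0'=\mathcal O_j(H_j/\eta_j)$. Summing over the generations above the $j$th gives $\theta_0\le CH_j$ on $I_j$. For $j\ge1$, integration over $[\eta,2\eta]\subset[0,D]$ gives $\theta_0\ge cH_j$ on $I_j$. Since $\kappa=\nu$ on $[0,\eta_N/4]$, we also have

$$\theta_0(0)\ge\frac{\tau\eta_N}{4\nu}\ge\frac1{32}.$$

*Step 2: Two correctors.* Put

$$\theta_1=\nu^{-1}\theta_0'\,\partial_s^{-1}\Psi_\infty,\qquad\theta_2=\nu^{-1}\partial_s^{-2}\Big(\{\Psi_\infty,\theta_1\}-\overline{\{\Psi_\infty,\theta_1\}}\Big).$$

Both vanish for $\eta\le\eta_N/4$ and for $\eta\ge2D$. On $I_j$ all functions involved have period $4\pi/k_j$ in $s$, so each application of $\partial_s^{-1}$ gains a factor $C/k_j$. Therefore

$$\theta_1=\mathcal O_j(P_jH_j),\qquad\theta_2=\mathcal O_j(P_j^2H_j).\tag{4.7}$$

By construction, $\nu\partial_s^2\theta_1=\{\Psi_\infty,\theta_0\}$. Integration by parts in $s$ gives

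$$\overline{\{\Psi_\infty,\theta_1\}}=\partial_\eta\overline{\theta_1\partial_s\Psi_\infty}=-\partial_\eta\big(\nu^{-1}\overline{\Psi_\infty^2}\,\theta_0'\big).$$

Hence $\vartheta=\theta_0+\theta_1+\theta_2$ satisfies

$$\{\Psi_\infty,\vartheta\}-\nu(\partial_s^2+\partial_\eta^2)\vartheta=F'+E,\qquad E=\{\Psi_\infty,\theta_2\}-\nu\partial_\eta^2(\theta_1+\theta_2).$$

*Step 3: The remainder.* Observe that $A_jk_jP_j=\kappa_j/\eta_j$. By (4.3), (4.4) and (4.7), on $I_j$ we have

$$|E|\le C\frac{A_jk_j}{\eta_j}P_j^2H_j+C\frac\nu{\eta_j^2}P_jH_j\le CP_j\frac{\kappa_jH_j}{\eta_j^2}\le\frac C\Lambda\,\xi_j^{1/24}\frac\tau{\eta_j}.$$

Choose $\Lambda$ large. Then (4.6) gives $F'+E\ge0$ for $\eta\le D$, and $F'+E\ge-C\varepsilon$ everywhere. Likewise, (4.7) gives $|\theta_1|+|\theta_2|\le\theta_0$ on $I_j$ for $j\ge1$. On $I_0$ we have $|\theta_1|+|\theta_2|\le C\varepsilon$. Thus $\vartheta\ge-C\varepsilon$ everywhere.

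Extend $\vartheta$ by zero outside the collars. Since $m\ge c$, the function $\Theta=32\vartheta+C_1\varepsilon$ has all the stated properties once $C_1$ is large enough. ∎

From now on $\Lambda$ is fixed. The speeds of the vortices satisfy

$$V_j:=A_jk_j\le CD\xi_j^{5/12}\rho_j^{1/2}\le CD\xi_j^{3/8}.\tag{4.8}$$

### 4.3. Switching on the vortices.

The initial datum contains no vortices. We create them behind a front that moves away from the wall faster than the deficit can travel. By (4.8), we can fix a constant $\Lambda_1\ge1$ such that

$$m\Lambda_1D\ge|\partial_s\Psi_\infty|+D.\tag{4.9}$$

Set

$$\Psi(t,s,\eta)=\zeta\Big(\frac\eta{2\Lambda_1Dt}\Big)\Psi_\infty(s,\eta).$$

This function is smooth and vanishes for $t$ near $0$. Uniformly in $t$,

$$\Psi=\mathcal O_j(A_j),\qquad\Psi_t=\mathcal O_j(A_j/\xi_j),\qquad\Psi_t=0\ \text{ on }I_j\text{ for }t\ge2\xi_j.\tag{4.10}$$

Let $\theta\in C[0,T;L^2(\Sigma)]\cap L^2[0,T;H^1(\Sigma)]$ be the solution of (4.1) for this $\Psi$. It is smooth on $\bar\Sigma$ for $t>0$.

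**Lemma 4.2.** *We have $0\le\theta\le1$ and*

$$\sup_t\|\theta(t)\|^2\le CD\varepsilon^2,\qquad\nu\int_0^T\|\nabla\theta\|^2dt\le CTD.$$

*Proof.* Each comparison with a supersolution $S$ below follows by testing with $(\theta-S)_+$. The bounds $0\le\theta\le1$ are the maximum principle.

*Step 1: The unstirred region.* Let $\Sigma'$ be $\Sigma$ without the layers $\{\eta\le4D\}$, and let $\gamma=(\min m/\nu)^{1/2}$. In the collars put

$$S=\frac{\cosh\gamma(\eta_*-\eta)}{\cosh\gamma(\eta_*-4D)},$$

and extend $S$ by a constant to the rest of $\Sigma'$. Then $S\in W^{2,\infty}(\Sigma')$, $-\nu\Delta S+S\ge0$, and $S=1$ on $\partial\Sigma'$. As $\Psi=0$ in $\Sigma'$, comparison gives

$$\theta\le S\sup_{(0,T)\times\partial\Sigma'}\theta\quad\text{in }\Sigma',\qquad\int_{\Sigma'}S\le C\sqrt\nu\le CD.\tag{4.11}$$

In particular $\|\theta(t)\|_{L^1(\Sigma)}\le CD$, and $\theta\le C\sqrt\nu\le\varepsilon/2$ at $\eta=\eta_*$.

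*Step 2: Ahead of the front.* Let $\mu=D/\nu$ and $\phi=\exp(-\mu(\eta-\Lambda_1Dt))$. By (4.9),

$$m\phi_t+\{\Psi,\phi\}-\nu\phi_{\eta\eta}=\mu(m\Lambda_1D-\Psi_s-D)\phi\ge0.$$

Since $\phi\ge1$ at $\eta=0$, comparison gives $\theta\le\phi+\varepsilon/2$ in the collars.

Wherever $\nabla\Psi\ne\nabla\Psi_\infty$, we have $\eta\ge2\Lambda_1Dt$ and $\eta\ge\eta_N/4$. At such points

$$\phi\le e^{-\mu\eta_N/8}\le e^{-1/(64\varepsilon)}\le\varepsilon/2,$$

and so $\theta\le\varepsilon\le\Theta$.

*Step 3: Behind the front.* By Step 2, $\nabla\Psi=\nabla\Psi_\infty$ on the set $\{\theta>\Theta\}$. Hence $\Theta$ is a supersolution of (4.1) on this set, and testing with $(\theta-\Theta)_+$ shows that $\theta\le\Theta$.

In particular $\theta\le C\varepsilon$ on $\partial\Sigma'$. Combining (4.5) and (4.11), we get

$$\|\theta(t)\|^2\le C\eta_N+C\sum_jH_j^2\eta_j+C\varepsilon^2D\le CD\varepsilon^2.$$

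Finally, testing (4.1) with $1-\theta$ gives

$$\nu\int_0^T\|\nabla\theta\|^2=\frac12\int_\Sigma\big(1-(1-\theta(T))^2\big)+\int_0^T\!\!\int_\Sigma\theta(1-\theta).$$

The right-hand side is at most $CTD$, by the $L^1$ bound of Step 1. ∎

### 4.4. The cost of the vortices.

Define a vector field on $\Omega$ by

$$v=(0,-\partial_3\Psi,\partial_2\Psi)\ \text{ in case (P)},\qquad v=\operatorname{curl}\Big(\frac\Psi r\,e_3\times x\Big)\ \text{ in case (B)}.$$

In case (B), $\Psi$ is odd in $r$. Thus $\Psi/r$ is smooth and even in $r$, and it defines a smooth function on the ball. In both cases $v$ is smooth and divergence free, and it vanishes near $\Gamma$ and near $t=0$.

**Lemma 4.3.** *The force $G=v_t+v\cdot\nabla v-\nu\Delta v$ satisfies $\int_0^T(\|v\|^2+\|G\|^2)dt\le CTD^3$.*

*Proof.* For small $\varepsilon$ we have $k_j\eta_j\ge\varepsilon^{-3/2}\xi_N^{2/3}\ge1$. Each Cartesian derivative on $\Sigma$ therefore costs at most a factor $Ck_j$. In case (P), (4.10) and the identity $v\cdot\nabla v=m^{-1}\{\Psi,v\}$ give

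$$v=\mathcal O_j(V_j),\qquad|v_t|\le\frac{CV_j}{\xi_j},\qquad|v\cdot\nabla v|\le\frac{CV_j^2}{\eta_j},\qquad|\Delta v|\le Ck_j^2V_j\quad\text{on }I_j.\tag{4.12}$$

We check that (4.12) also holds in case (B), where $v$ has no swirl and $(v_r,v_3)=\nabla^\perp\Psi+(0,\Psi/r)$. If $f=\mathcal O_j(M)$ is odd in $s$, Taylor's formula at $s=0$ and $s=\pi$ shows that $f/r=\mathcal O_j(k_jM)$. This gives the first two bounds.

The additional part of the transport operator is

$$\frac\Psi r\,\partial_3=e^\eta\cos s\,\frac\Psi r\,\partial_\eta+e^{2\eta}\Psi\,\partial_s,$$

which gives the third bound. The additional terms in the vector Laplacian are $\partial_r(v_r/r)$ and $r^{-1}\partial_rv_3$. Since $v_r$ and $\partial_rv_3$ are odd, the fourth bound follows.

By (4.8) and $\nu k_j^2\le C\xi_j^{-2/3}$, on $I_j$ we now have

$$|v|+|v\cdot\nabla v|+\nu|\Delta v|\le CD\xi_j^{-7/24},\qquad|v_t|\le CD\xi_j^{-5/8}\,1_{\{t\le2\xi_j\}}.$$

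The set $\{\eta\in I_j\}$ has volume at most $CD\xi_j$. The integral in the statement is therefore bounded by

$$CD^3\sum_j\big(T\xi_j^{5/12}+\xi_j^{3/4}\big)\le CTD^3.\qquad∎$$

## 5. The three-fifths law.

### 5.1. The minimal cost.

**Theorem 5.1.** *Let $(\Omega,a)$ be a symmetric configuration with $a|_\Gamma\not\equiv0$, and let $y_0=y_d=Ua$. There are $c,C,R_0>0$, depending only on $\Omega$ and $a$, such that if (1.3) holds and $R\ge R_0$, then*

$$c\,TU^{9/5}\alpha^{1/5}\nu^{3/5}\le J_{NS}\le C\,TU^{9/5}\alpha^{1/5}\nu^{3/5}.$$

*In particular, $J_{NS}/J_S\asymp R^{-1/10}$.*

*Proof.* In view of Theorem 3.3, it suffices to find an admissible pair with $J\le CTD^3$.

Regard $\theta$ as a function on $\Omega$ that is independent of $x_1$ in case (P) and axisymmetric in case (B). In the latter case $\theta$ is even in $r$, by uniqueness for (4.1), so it is smooth across the axis for $t>0$. Put

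$$y=U(1-\theta)a+v,\qquad p=U^2P.$$

Since $a\cdot\nabla\theta=0$, the field $y$ is divergence free. It vanishes on $\Gamma$ for $t>0$, and $y(0)=Ua$. It solves (1.2) with the control

$$\begin{aligned}g={}&G-U(\theta_t+v\cdot\nabla\theta-\nu\Delta\theta)\,a+U(1-\theta)(a\cdot\nabla v+v\cdot\nabla a-\nu\Delta a)\\&+2\nu U\,\nabla\theta\cdot\nabla a-U^2\theta(2-\theta)\,a\cdot\nabla a,\end{aligned}$$

where the operators are now three-dimensional.

In case (P) we have $a\cdot\nabla v=0$ and $\theta_t+v\cdot\nabla\theta-\nu\Delta\theta=-\theta$. In case (B) we have $|a\cdot\nabla v|=|\sigma v_r|$, $|a|\le Cr$, and

$$\theta_t+v\cdot\nabla\theta-\nu\Delta\theta=-\theta+\frac\Psi r\partial_3\theta-\frac\nu r\partial_r\theta.$$

As $U\le1$, in both cases

$$|y-y_d|+|g|\le|G|+C\big(|v|+U\theta+\nu+(|\Psi|+\nu)|\nabla\theta|\big).$$

Moreover $|\Psi|+\nu\le CD\sqrt\nu$. Lemmas 4.2 and 4.3 and (2.3) therefore give

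$$J(y,g)\le CT\big(D^3+U^2D\varepsilon^2+\nu^2\big)\le CTD^3.$$

The field $y$ is bounded, is smooth for $t>0$, and belongs to $C[0,T;\mathbf W]\cap L^2[0,T;\mathbf V]$. Hence it satisfies (2.1), and (2.2) with equality. ∎

### 5.2. The structure of optimal flows.

We do not claim that the flow constructed above is optimal. However, every flow of comparable cost is active on the same range of scales (1.5).

**Theorem 5.2.** *Assume (1.3). Let $M>0$, and let $(y,g)$ be an admissible pair with $y_0=y_d=Ua$ and $J(y,g)\le MTU^{9/5}\alpha^{1/5}\nu^{3/5}$. If $R$ is sufficiently large, then*

$$\mathcal E\asymp U^3R^{-2/5},\qquad\mathcal S(\ell)\ge cU^3R^{-2/5}\quad\text{for all }\ell\in[C_2\delta,\,c_2D].$$

*For $\ell=c_2D$ we also have*

$$\int_0^T\!\!\int_{\{\ell<d<2\ell\}}|(y-y_d)\cdot\nabla d|^2\,dx\,dt\ge c\,J(y,g).\tag{5.1}$$

*The constants and the threshold for $R$ depend only on $\Omega$, $a$ and $M$. In a symmetric configuration these conclusions hold for every optimal pair.*

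*Proof.* We have $\mathcal J=\beta D^3$ with $\beta\le M$. For small $\varepsilon$ this implies $\mathcal J\le c_0U^2$, so (3.4) applies. The choice $\ell=\ell_0D$ gives $\mathcal E\asymp UD^2=U^3R^{-2/5}$.

Now take $C_2$ large, and $c_2$ and $\varepsilon$ small. For $C_2\delta\le\ell\le c_2D$, the first three terms of the upper bound in (3.4) contribute less than half of the lower bound $c/M$. Thus $\mathcal S(\ell)\ge cUD^2$.

By the Cauchy–Schwarz inequality,

$$\Big\langle\int_{\{\ell<d<2\ell\}}|z\cdot\nabla d|^2\Big\rangle\ge\frac{\ell^2\mathcal S(\ell)^2}{2U^2\mathcal J}\ge c\ell^2D.$$

For $\ell=c_2D$ this gives (5.1). The last assertion follows from Theorem 5.1. ∎

Thus a fixed fraction of the optimal cost is spent on wall-normal motion at a distance of order $D$ from the wall. This distance exceeds the thickness $\alpha^{1/4}\nu^{1/2}$ of the Stokes layer by the factor $R^{3/10}$.

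### 5.3. Uniqueness and its failure.

**Theorem 5.3.** *Let $\Omega=\mathbb T^2\times(0,\pi)$ and $y_0=y_d=Ue_1$, and assume (1.3). The optimal pair $(y^S,g^S)$ of the Stokes problem is admissible for (1.2), and the following hold.*

1. *If $\alpha\le\nu^2/(16U^4)$, it is the unique optimal pair of the Navier–Stokes problem.*
2. *If $\alpha\ge C\nu^2/U^4$, with a suitable absolute constant $C$, it is not optimal, and there is a continuum of optimal pairs. For every optimal state $y$ there is another one, $\tilde y$, with $\int_0^T\|y-\tilde y\|^2dt\ge cJ_{NS}$.*

*Proof.* For odd $k\ge1$ put $b=\nu k^2$, and let $w_k$ solve

$$w_k''=(1+b^2)w_k+b,\qquad w_k'(0)=bw_k(0),\qquad w_k(T)=0.$$

The maximum principle gives $-b/(1+b^2)\le w_k\le0$. The function $y_k=1+bw_k-w_k'$ satisfies $y_k'+by_k=-w_k$ and $y_k(0)=1$, so $0\le y_k\le1$. Define

$$(Y,w)=\frac{4U}\pi\sum_{k\text{ odd}}\frac{(y_k,w_k)}k\sin(kx_3),\qquad y^S=Ye_1,\qquad g^S=-we_1.$$

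Then $Y$ and $w$ vanish on the walls, and

$$Y_t-\nu\partial_3^2Y=-w,\quad Y(0)=U,\qquad-w_t-\nu\partial_3^2w=Y-U,\quad w(T)=0.$$

This is the Stokes optimality system, so $(y^S,g^S)$ is the Stokes optimum. It is admissible for (1.2) because $y^S\cdot\nabla y^S=0$. Furthermore,

$$|\partial_3w|\le\frac{4U}\pi\int_0^\infty\min\Big(\frac12,\frac1{\nu k^2}\Big)dk=\frac{4\sqrt2}\pi\sqrt R.\tag{5.2}$$

Let $(y,g)$ be admissible, and put $e=y-y^S$ and $u=g-g^S$. Test the difference of the two state equations with $we_1$. This is legitimate because the series for $w$ converges in $H^1[0,T;L^2]$ and the series for $\partial_3w$ converges uniformly. Since $e_3$ has mean zero on each plane $\{x_3=\text{const}\}$, we obtain

$$\int_0^T\big((e,y^S-y_d)+(u,g^S)\big)dt=\int_0^T\!\!\int_\Omega(e\cdot e_1)(e\cdot\nabla w).$$

Expanding the squares in $J$ gives

$$J(y,g)-J(y^S,g^S)=\frac12\int_0^T\big(\|e\|^2+\|u\|^2\big)dt+\int_0^T\!\!\int_\Omega(e\cdot e_1)(e\cdot\nabla w).\tag{5.3}$$

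The last integrand is at most $\frac12|\partial_3w|\,|e|^2$ in absolute value. In case 1 we have $R\le1/4$, so $|\partial_3w|\le2\sqrt2/\pi<1$ by (5.2). The right-hand side of (5.3) is then positive unless $e=u=0$. This proves assertion 1.

In case 2, $R$ is large, and every optimal state $y$ satisfies (5.1). This excludes $y^S$. All horizontal translates of an optimal pair are optimal. The third component of $y$ has mean zero on horizontal planes, so the average of $\int_0^T\|y-\tilde y\|^2dt$ over all translates $\tilde y$ is at least twice the left-hand side of (5.1). Hence some translate satisfies the stated inequality. The set of translates is connected and has more than one element, so it is a continuum. ∎

**Remark 5.4 (Rough initial data).** For any $y_0\in\mathbf W$, the bounds of Theorem 5.1, divided by $T$, hold for the lower and upper limits of $J_{NS}/T$ as $T\to\infty$.

For the lower bound, (3.1) only acquires the additional term $C(1+\|y_0\|^2)/T$. For the upper bound, follow an uncontrolled Leray–Hopf solution up to a time at which it lies in $\mathbf V$. Over the next unit interval, use a cutoff in time to pass from the Stokes flow with this datum to the flow of Theorem 5.1. The transition lies in $L^2(\mathbf H^2)\cap H^1(\mathbf L^2)$, so its cost is finite and independent of $T$.

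**Remark 5.5 (Discretization).** Consider the setting of Theorem 5.3. The right-hand side of (5.3) is quadratic, so $(y^S,g^S)$ is a stationary point for every $R$. An accurate solution of the optimality system can therefore miss the minimal cost by a factor of order $R^{1/10}$.

There is also a resolution requirement. Let $y_h$ be a conforming finite element velocity of fixed degree on a quasi-uniform mesh of size $h$. The trace and inverse inequalities give $U^2\le Ch^{-1}\|y_h-y_d\|^2$, so every discrete cost is at least $cTU^2h$. For large $R$ we have $J_{NS}\asymp TU^2\delta$, and reaching this value up to a constant requires $h\le C\delta$. Such a mesh is finer than the Stokes layer by the factor $R^{1/10}$.

## REFERENCES

[1] F. Abergel and R. Temam, On some control problems in fluid mechanics, *Theor. Comput. Fluid Dyn.*, **1** (1990), pp. 303–325.

[2] A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems, *Comput. Optim. Appl.*, **65** (2016), pp. 261–288.

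[3] Y. Brenier, The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem, *Comm. Math. Phys.*, **364** (2018), pp. 579–605.

[4] E. Bruè and C. De Lellis, Anomalous dissipation for the forced 3D Navier–Stokes equations, *Comm. Math. Phys.*, **400** (2023), pp. 1507–1533.

[5] F. H. Busse, On Howard's upper bound for heat transport by turbulent convection, *J. Fluid Mech.*, **37** (1969), pp. 457–477.

[6] E. Casas and K. Chrysafinos, A discontinuous Galerkin time-stepping scheme for the velocity tracking problem, *SIAM J. Numer. Anal.*, **50** (2012), pp. 2281–2306.

[7] E. Casas and K. Chrysafinos, Analysis of the velocity tracking control problem for the 3D evolutionary Navier–Stokes equations, *SIAM J. Control Optim.*, **54** (2016), pp. 99–128.

[8] C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, *Math. Control Relat. Fields*, **12** (2022), pp. 421–431.

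[9] K. Chrysafinos and E. N. Karatzas, Symmetric error estimates for discontinuous Galerkin time-stepping schemes for optimal control problems constrained to evolutionary Stokes equations, *Comput. Optim. Appl.*, **60** (2015), pp. 719–751.

[10] C. R. Doering and P. Constantin, Energy dissipation in shear driven turbulence, *Phys. Rev. Lett.*, **69** (1992), pp. 1648–1651.

[11] C. R. Doering and I. Tobasco, On the optimal design of wall-to-wall heat transport, *Comm. Pure Appl. Math.*, **72** (2019), pp. 2385–2448.

[12] A. Domínguez Corella, N. Jork, Š. Nečasová and J. S. H. Simon, Stability analysis of the Navier–Stokes velocity tracking problem with bang-bang controls, arXiv:2307.07283.

[13] L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, *Proc. Roy. Soc. Edinburgh Sect. A*, **111** (1989), pp. 359–375.

[14] M. D. Gunzburger and S. Manservisi, Analysis and approximation of the velocity tracking problem for Navier–Stokes flows with distributed control, *SIAM J. Numer. Anal.*, **37** (2000), pp. 1481–1512.

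[15] E. Hopf, Ein allgemeiner Endlichkeitssatz der Hydrodynamik, *Math. Ann.*, **117** (1941), pp. 764–775.

[16] T. Kato, Remarks on zero viscosity limit for nonstationary Navier–Stokes flows with boundary, in *Seminar on Nonlinear Partial Differential Equations*, Springer, New York, 1984, pp. 85–98.

[17] A. Kumar, Three dimensional branching pipe flows for optimal scalar transport between walls, *Nonlinearity*, **37** (2024), 115011.

[18] D. Leykekhman and B. Vexler, $L^2(I;H^1(\Omega))$ and $L^2(I;L^2(\Omega))$ best approximation type error estimates for Galerkin solutions of transient Stokes problems, arXiv:2304.13839.

[19] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, Berlin, 1992.

[20] G. I. Taylor, Dispersion of soluble matter in solvent flowing slowly through a tube, *Proc. Roy. Soc. London Ser. A*, **219** (1953), pp. 186–203.

[21] R. Temam, *Navier–Stokes Equations*, AMS Chelsea, Providence, RI, 2001.

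[22] I. Tobasco, Optimal cooling of an internally heated disc, *Philos. Trans. Roy. Soc. A*, **380** (2022), 20210040.
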